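# String-Number Conversion over Fixed Regular Languages: From PSPACE to NP and Back

Claude

*Autonomous unpublished manuscript*

**Abstract.** A string solver may face many different arithmetic constraints over the same few regular expressions. Berzish et al. showed that regular membership with string-number conversion and linear arithmetic is PSPACE-complete when the expressions are part of the input. We study how far this improves when they are fixed. For every finite set of regular languages over $\{0,1\}$ that ignore leading zeros, we prove that satisfiability is NP-complete or $\mathsf{Mod}_p\mathsf P$-hard for some prime $p$, and we give the criterion. If exponentially many words have non-minimal rank in the minimal automaton, the problem is PSPACE-complete, even when the powers of two cannot be defined. If only polynomially many do, and the powers of two cannot be defined, it is NP-complete. In particular, existential linear arithmetic with the Thue–Morse predicate is NP-complete.

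## 1 Introduction

Programs check their inputs as strings and then compute with them as numbers. A string solver models the check by a regular membership predicate, the computation by linear arithmetic, and the passage between them by string-number conversion. Consider a routine that accepts a binary field only if its parity check succeeds. Different execution paths produce different linear constraints, but all of them use the same regular expression. A complexity bound obtained by varying the expressions says little about this situation.

Berzish et al. [2] proved that this theory, called $\mathcal A_{sn}$, is PSPACE-complete. Their lower bound intersects unboundedly many languages and uses no arithmetic. With string length added, the theory is in EXPSPACE [6]. Some fixed predicates are also understood. Existential Büchi arithmetic is NP-complete [8], even with exponentiation [5], whereas Starchak [13] showed that integer programming over the domain $(00\cup01)^*$ is PSPACE-complete. If quantifier alternation is allowed, every automatic set that is not ultimately periodic defines the powers of two [3], and Bell, Block Gorman and Schulz [1] build a definability dichotomy on this fact. A string constraint has only existential quantifiers, so the powers of two need not be available to it.

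We treat all finite sets of binary regular languages that ignore leading zeros. Negation is allowed, as in $\mathcal A_{sn}$. Our two main results are the following.

- The problem is PSPACE-hard whenever exponentially many words have non-minimal rank in the minimal automaton. The proof is 2-adic and needs neither the powers of two nor Büchi's predicate.
- If only polynomially many words have non-minimal rank, and the powers of two are not definable, the problem is in NP. There is no restriction on the groups occurring in the automaton.

In the remaining case, a periodicity condition separates NP from $\mathsf{Mod}_p\mathsf P$-hardness. Unless the polynomial hierarchy collapses, this determines exactly for which of these sets of languages the PSPACE bound of [2] can be lowered to NP.

## 2 Preliminaries

For $w\in\{0,1\}^*$, let $[w]$ be its value, most significant bit first. A language $L$ is *numeric* if $w\in L\iff 0w\in L$. Throughout, $\mathcal L$ is a fixed finite set of numeric regular languages.

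Let $Q$ be the state set of the minimal deterministic automaton that recognises all members of $\mathcal L$ at once, and let $q_0$ be its initial state. Since $q_0\cdot0=q_0$, we may put $\sigma([w])=q_0\cdot w$. Let $M$ be the transition monoid and $\eta(w)\in M$ the *image* of $w$.

The *rank* of $w$ is $|Q\cdot w|$. A word is *settled* if its rank is the least possible, and *transient* otherwise. The images of settled words form the minimal ideal $I$ of $M$.

Put $\ell=2(|M|!)^2$, so that all $\ell$-th powers in $M$ are idempotent. The structure of minimal ideals [11] gives
$$(mm')^\ell m=m=m(m'm)^\ell\qquad(m\in I,\ m'\in M).\tag{1}$$
In particular, $eMe$ is a group of exponent dividing $\ell$ for every idempotent $e\in I$. Moreover,
$$\text{for }s\in I\text{ and }a,a'\in M\text{ there is }g\in M\text{ with }as=ga's.\tag{2}$$

Put $B=2^\ell$ and $\zeta=\eta(0^\ell)$. A *block* is a word of length $\ell$, that is, a digit in base $B$. A *block word* is a product of blocks. For a block word $w$ of value $x$, define
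$$\Psi(x)=\zeta\eta(w),\qquad \Phi(x)=\Psi(x)\zeta .$$
These do not depend on the choice of $w$. We have $\sigma(x)=q_0\Psi(x)$ and
$$\Psi(xB^k+x')=\Phi(x)\Psi(x')\qquad(k\ge1,\ x'<B^{k-1}).\tag{3}$$
Maps, products and inequalities apply to vectors coordinatewise.

A language is *sparse* if it has polynomially many words of each length. A regular language is sparse exactly when every strongly connected component of a trim deterministic automaton for it is trivial or a simple cycle. Otherwise it has exponential growth [15]. Relations defined from addition and regular predicates are recognised by finite automata [4].

The class $\mathsf{Mod}_p\mathsf P$ has as a complete problem the question whether the number of satisfying assignments of a circuit is not divisible by $p$. For $p=2$ it is written $\oplus\mathsf P$.

## 3 From Input Expressions to Fixed Languages

**The resulting problems.** Let $\mathrm{SAT}(\mathcal L)$ be the satisfiability problem for Boolean combinations of:

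- membership atoms $\mathtt x\in L$ with $L\in\mathcal L$;
- atoms $\mathrm{numstr}(t,\mathtt x)$, meaning $t=[\mathtt x]$;
- linear constraints over the integers, with binary coefficients.

This is $\mathcal A_{sn}$ over $\{0,1\}$ with its languages restricted to $\mathcal L$. It contains integer programming, so it is NP-hard, and it is in PSPACE [2].

Since the languages are numeric, each string variable can be replaced by its value. Distinct states are separated by words, so $\sigma(x)=q$ is a fixed Boolean combination of conditions $2^{|w|}x+[w]\in[L]$. We therefore work with linear constraints and atoms $\sigma(x)=q$.

We say that $\mathcal L$ *defines* $X\subseteq\mathbb N$ if $X$ is the set of values of one variable in the solutions of such a formula. A *slice* is a set of numbers $t\in\mathbb N$ given by finitely many conditions $\sigma(at+a')=q$ with $a,a'\in\mathbb N$.

**Properties of the languages.** Besides definability of the powers of two, we need two properties.

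- $\mathcal L$ is *thin* if the set of transient words is sparse.
- $\mathcal L$ is *modular* if, for some idempotent $e\in I$ with $e=\zeta e\zeta$, the map $x\mapsto e\Psi(x)e$ is periodic on the positive integers.

Such idempotents exist: take $(\zeta m\zeta)^\ell$ with $m\in I$. Modularity says that the group part of the automaton only computes a congruence.

For example, the language of words containing $11$ is not thin, since every word avoiding $11$ is transient. The language $0^*10^*$ is thin and modular. The Thue–Morse language of words with an even number of ones has no transient words, so it is thin. It is not modular.

## 4 Complexity of the Theories

We state the results with the ideas behind them. Complete proofs are in Appendix A.

**Theorem 1.** *If $\mathcal L$ is not thin, then $\mathrm{SAT}(\mathcal L)$ is PSPACE-complete.*

The numbers $x,x+s,x+2s,\dots$ share their bits below the lowest one of $s$. If they reach many states, this common suffix is transient. That is weak information, and it says nothing about the higher bits. We show that finitely many such tests nevertheless force the low digits of $x$, in a suitable base, to be $0$ or $1$. Runs of automata can then be stored in these digits.

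The next result is an existential counterpart of the theorem of Bès [3] quoted in the introduction.

**Theorem 2.** *Suppose that some word is a factor of the binary expansion of no element of some infinite slice. Then $\mathcal L$ defines the powers of two.*

Thus, if the powers of two are not definable, every infinite slice contains numbers with any prescribed factor. We use this freedom to restructure solutions.

**Theorem 3.** *If $\mathcal L$ is thin and does not define the powers of two, then $\mathrm{SAT}(\mathcal L)$ is NP-complete.*

A large solution is replaced by a short solution with many short homogeneous solutions written above it. The latter act on the states through a permutation group, in which membership is decidable in polynomial time.

It remains to consider languages that do define the powers of two.

**Theorem 4.** *If $\mathcal L$ is thin and modular, then $\mathrm{SAT}(\mathcal L)$ is NP-complete. If $\mathcal L$ defines the powers of two and is not modular, then $\mathrm{SAT}(\mathcal L)$ is $\mathsf{Mod}_p\mathsf P$-hard for some prime $p$ dividing the order of a group $eMe$ in $I$.*

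The polynomial hierarchy reduces to $\mathsf{Mod}_p\mathsf P$ under randomised reductions [16]. Hence it collapses if $\mathsf{Mod}_p\mathsf P\subseteq\mathsf{NP}$, and we obtain the classification.

**Corollary 1.** *Let $\mathcal L$ be a finite set of numeric regular languages. Unless the polynomial hierarchy collapses, $\mathrm{SAT}(\mathcal L)$ is in NP if and only if $\mathcal L$ is thin and either is modular or does not define the powers of two.*

The following statement gives an easily checked case and shows that the distinctions above are needed.

**Corollary 2.** *If some word $0^k$ is settled, then $\mathcal L$ does not define the powers of two. In this case $\mathrm{SAT}(\mathcal L)$ is NP-complete if $\mathcal L$ is thin, and PSPACE-complete otherwise. Furthermore:*

| $\mathcal L$ | Defines the powers of two | $\mathrm{SAT}(\mathcal L)$ |
|---|---|---|
| Thue–Morse | no | NP-complete |
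| Rudin–Shapiro (an even number of factors $11$) | no | NP-complete |
| any numeric language of a permutation automaton | no | NP-complete |
| $0^*10^*$ | yes | NP-complete |
| Thue–Morse together with $0^*10^*$ | yes | $\oplus\mathsf P$-hard |
| $(0\cup1)^*111(01\cup001)^*$ | no | PSPACE-complete |

## 5 Conclusion

For fixed numeric languages over $\{0,1\}$, we have located the boundary of NP inside $\mathcal A_{sn}$, assuming the polynomial hierarchy does not collapse. Thinness and modularity can be checked on the automaton. We do not know whether definability of the powers of two is decidable in general. We also have not determined the exact complexity in the hard case of Theorem 4, nor treated languages that are sensitive to leading zeros.

## A Proofs

### A.1 The PSPACE lower bound

Assume that $\mathcal L$ is not thin. Let $T$ be the set of transient words, $f$ a settled word, and $r$ its rank. Write $v$ for the 2-adic valuation, and view elements of $\mathbb Z_2$ as left-infinite words.

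Read $T$ from right to left with a trim deterministic automaton. All its states accept, since $T$ is closed under factors. Some component is neither trivial nor a simple cycle. Choose such a component $\mathcal C$ from which no other such component is reachable. Fix $p\in\mathcal C$ and a word $w_0$ leading to $p$, and put $T'=\{w:ww_0\in T\}$.

Let $\mathrm{Test}(x,s)$ be the fixed formula saying that $x\ge0$, $s\ge1$, and the states
$$\sigma\bigl(2^{|w_0|}(x+js)+[w_0]\bigr),\qquad 0\le j<2^{|Q|},$$
take more than $r$ values. It has two properties.

- If $\mathrm{Test}(x,s)$ holds, the last $v(s)$ bits of $x$ form a word $w\in T'$. Indeed, all these states lie in $Q\cdot ww_0$.
- If $w\in T'$, then $\mathrm{Test}([w],2^{|w|})$ holds. Indeed, the states $\sigma(j)$ exhaust $Q$.

Choose distinct loops $u_0,u_1$ at $p$ of equal length $\lambda$. Let $Z$ be the monoid of loops at $p$ whose length is divisible by $\lambda$. Then $Z\subseteq T'$ and
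$$wz\in T'\iff w\in T'\qquad(z\in Z).\tag{4}$$

Let $K\subseteq\mathbb Z_2$ consist of the elements all of whose finite suffixes lie in $T'$. Let $K^\circ\subseteq K$ consist of those whose run from $p$ stays in $\mathcal C$. Both sets are closed. Every finite suffix of an element of $K^\circ$ is a suffix of a word in $Z$, and that word can be lengthened by prefixing copies of $u_0$.

We use two further facts.

First, $K\setminus K^\circ$ is countable by the choice of $\mathcal C$, while every nonempty open subset of $K^\circ$ is uncountable. Hence a continuous injection from an open subset of $K^\circ$ into $K$ has its image in $K^\circ$.

Second, $K$ contains no arithmetic progression with $2^{|f|}$ terms and difference $\beta\ne0$. Along such a progression, the $|f|$ bits starting at position $v(\beta)$ take every value, including $f$.

**Lemma 1.**
*(a) For every nonzero $\beta\in\mathbb Z_2$ there is $y\in K^\circ$ with $y+\beta\notin K$.*
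*(b) For every $\xi\in\mathbb Q_2\setminus\{0,1\}$ there are $y,y'\in K^\circ$ with $(1-\xi)y+\xi y'\in\mathbb Z_2\setminus K$.*

*Proof.* If (a) fails, the first fact gives $K^\circ+\beta\subseteq K^\circ$, contradicting the second.

Put $F(y,y')=(1-\xi)y+\xi y'$ and suppose that (b) fails. The map $F(\cdot,y')$ is injective, and $\mathbb Z_2$ is open in $\mathbb Q_2$. By the first fact, $F(y,y')\in K^\circ$ whenever $y,y'\in K^\circ$ and $F(y,y')\in\mathbb Z_2$.

Starting from $0$ and $1$, the operation $F$ generates every $(1-\xi)^j$. It also generates $\mu_{j,n}=n\xi(1-\xi)^{j-1}$ for $0\le n\le j$, since $\mu_{1,1}=F(0,1)$ and
$$\mu_{j+1,n}=F(\mu_{j,n},0),\qquad \mu_{j+1,j+1}=F\bigl(\mu_{j,j},(1-\xi)^j\bigr).$$
For $j=2^{|f|}$ this takes finitely many operations. Perform the same operations on two distinct points $y,y'\in K^\circ$ so close that all results lie in $\mathbb Z_2$. Then $K^\circ$ contains the progression $y+\mu_{j,n}(y'-y)$, $0\le n\le j$. This contradicts the second fact. ∎

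**Lemma 2.** *Let $k$ be a sufficiently large multiple of $\lambda$. Let $\xi\in\mathbb Q_2$ satisfy $-k\le v(\xi)<k$ and $v(\xi-1)<k$. Then there are $z,z'\in Z$ of length $2k$ such that $[z]+([z']-[z])\xi$ is a 2-adic integer whose last $2k$ bits do not form a word of $T'$.*

*Proof.* By Lemma 1(a) and compactness, there is a multiple $A$ of $\lambda$ with the following property. For each $\beta$ with $0\le v(\beta)<\lambda$, there is $w_\beta\in Z$ of length $A$ such that the last $A$ bits of $[w_\beta]+\beta$ are not in $T'$. Put $A'=A+\lambda$ and $d=[u_1]-[u_0]$, so that $v(d)<\lambda$.

*Case $|v(\xi)|\ge A'$.* Put $s=0$ if $v(\xi)>0$, and $s=k$ otherwise. Write $2^sd\xi=2^i\beta$, where $\lambda\mid i$ and $0\le v(\beta)<\lambda$. For large $k$, the intervals $[s,s+\lambda)$ and $[i,i+A)$ are disjoint and lie in $[0,2k)$.

Let $z$ carry $w_\beta$ at bit positions $[i,i+A)$ and copies of $u_0$ elsewhere. Obtain $z'$ by putting $u_1$ at positions $[s,s+\lambda)$. The number in question is then $[z]+2^i\beta$. Its last $i$ bits form a word of $Z$, and its next $A$ bits are not in $T'$. Now apply (4).

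*Case $v(\xi-1)\ge A'$.* Apply the first case to $1-\xi$ and exchange $z$ and $z'$.

*Remaining case.* These $\xi$ form a compact subset of $\mathbb Q_2\setminus\{0,1\}$ that does not depend on $k$. A witness from Lemma 1(b) fails on a finite suffix, so it survives small changes of $\xi,y,y'$. Hence finitely many pairs of words in $Z$ serve all these $\xi$. Lengthen them to $2k$ bits. ∎

Fix such a $k$ and put $C=2^{2k}$.

**Lemma 3.** *Let $J,x\in\mathbb N$ with $(C-1)J\equiv-1\pmod{C^{n+2}}$. Suppose that, for all $z,z'\in Z$ of length $2k$, the last $2k(n+2)$ bits of $[z]J+([z']-[z])x$ form a word of $T'$. Then the base-$C$ digits of $x$ at positions $0,\dots,n$ are $0$ or $1$.*

*Proof.* We may replace $J$ by $1+C+C^2+\cdots\in\mathbb Z_2$. For $j\le n+2$ we construct $x_j<C^j$, with digits $0$ and $1$, such that $v(x-x_j)\ge2kj-k$. The case $j=n+2$ proves the lemma.

Start with $x_0=0$. Given $x_j$ with $j\le n+1$, put $\xi=(x-x_j)/C^j$, so that $v(\xi)\ge-k$. If $v(\xi-a)\ge k$ for some $a\in\{0,1\}$, put $x_{j+1}=x_j+aC^j$.

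Otherwise take $z,z'$ from Lemma 2. Then
$$[z]J+([z']-[z])x=[z_{j-1}\cdots z_0]+C^j\bigl([z]J+([z']-[z])\xi\bigr)$$
with all $z_i\in\{z,z'\}$. Since $J\equiv1\pmod C$, property (4) shows that the last $2k(j+1)$ bits are not in $T'$. This contradicts the hypothesis. ∎

*Proof of Theorem 1.* We reduce from intersection non-emptiness for automata over $\{0,1\}$, which is PSPACE-complete [10]. Allowing nondeterminism, we may assume that each automaton has one initial and one final state.

Introduce $t\ge1$ and $J$ with $(C-1)J=C^2t-1$. Let $\mathrm{Dig}(x)$ be the conjunction of $x\ge0$ and of
$$\mathrm{Test}\bigl([z]J+([z']-[z])x,\ C^2t\bigr)$$
over all $z,z'\in Z$ of length $2k$. Require $\mathrm{Dig}(t)$.

Runs are encoded by digit masks in the usual way. For each automaton, introduce a variable $x_\tau$ for each transition $\tau$, order these variables, and require:

- $\mathrm{Dig}$ holds for every $x_\tau$ and every partial sum, and $(C-1)\sum_\tau x_\tau=t-1$.
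- For every state $q$, with $\iota_q,\phi_q\in\{0,1\}$ indicating whether $q$ is initial or final,
$$\iota_q+C\sum_{\tau\text{ enters }q}x_\tau=\sum_{\tau\text{ leaves }q}x_\tau+\phi_qt.$$
- The sum of the $x_\tau$ over transitions reading $1$ is the same for all automata.

Suppose that a word of length $n$ is accepted by all automata. Take $t=C^n$, and let digit $j$ of $x_\tau$ record whether $\tau$ is used at step $j$. All constraints hold.

Conversely, take a solution and put $n=\lfloor v(t)/(2k)\rfloor$. By Lemma 3, every tested number has digits $0$ and $1$ modulo $C^{n+1}$. In particular, $t\equiv C^n\pmod{C^{n+1}}$. Read all equations modulo $C^{n+1}$.

Adding two such numbers produces no carry. The first condition therefore selects exactly one transition at each position below $n$, and none at position $n$. The second says that the selected transitions form an accepting run. The third says that all runs read the same word. ∎

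### A.2 Defining the powers of two

*Proof of Theorem 2.* Let $S$ be the slice. Let $S'$ consist of the positive integers whose expansion is a prefix of the expansions of infinitely many elements of $S$. Membership of $n$ in $S'$ depends only on the state reached in the minimal automaton of $S$. It is thus a Boolean combination of finitely many conditions $2^jn+c\in S$, so $\mathcal L$ defines $S'$.

Let $K$ be the set of positive reals having a binary expansion all of whose prefixes, starting from the leading one, represent elements of $S'$. This set is nonempty and closed in $(0,\infty)$. It satisfies $2K=K$, and it contains no interval because a factor is omitted.

Rational points are dense in $K$, since every prefix has an ultimately periodic continuation. The endpoints of every gap of $K$ are rational. Indeed, each is the largest or smallest continuation of a prefix, and the greedy path in a finite automaton is ultimately periodic.

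We claim that $\xi K\subseteq K$ only for $\xi\in2^{\mathbb Z}$. The positive $\xi$ with this property form a closed submonoid of the circle $\mathbb R_{>0}/2^{\mathbb Z}$, hence a closed subgroup. It is proper because $K$ contains no interval, so it is finite. Thus $\xi K=K$, and some power of $\xi$ lies in $2^{\mathbb Z}$. Since $\xi$ maps gap endpoints to gap endpoints, it is rational. The claim follows.

Next, there are a finite set $A\subseteq K\cap\mathbb Q\cap[2,\infty)$ and a constant $c_0>0$ with
$$\max_{\alpha\in A}\operatorname{dist}(\alpha\xi,K)\ge c_0|\xi-1|\qquad(2/3\le\xi\le4/3).\tag{5}$$
For $\xi$ near $1$, use the two endpoints of one gap. For the other $\xi$, use the claim, the density of rational points, and compactness.

Let $W$ be the set of $t\ge1$ such that, for every $\alpha\in A$, some $n\in S'$ satisfies $n\le\alpha t\le n+1$. Then $\mathcal L$ defines $W$, and $W$ contains every power of two.

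If $t=2^N\xi\in W$ with $2/3\le\xi\le4/3$, then $\operatorname{dist}(\alpha t,K)\le1$ for all $\alpha\in A$. By (5) and $2K=K$, we get $|t-2^N|\le1/c_0$. Fix $j\ge1$ with $2^{j-1}>1/c_0$. Then $t$ is a power of two exactly when $2^jt\in W$. ∎

### A.3 The NP upper bound

Assume that $\mathcal L$ is thin and does not define the powers of two.

Guess the truth values of the atoms, add slack variables, and guess the states of all variables. What remains is a system $Ax=a$ over $\mathbb N^n$, together with a condition $\sigma(x)=\mathbf q$.

Every solution of $Ax=a$ lies in a set $c+P\mathbb N^d$, where $c$ and $P$ are nonnegative, integral and of polynomial size, with $Ac=a$ and $AP=0$ [12, proof of Theorem 17.1]. Guess $c$ and $P$. We must find $y\in\mathbb N^d$ with
$$\sigma(c+Py)=\mathbf q.$$
Zero rows of $P$ can be checked directly, so assume there are none.

Put $\mathbf q_0=(q_0,\dots,q_0)$ and
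$$\mathcal S=\{\Phi(Py):y\in\mathbb N^d\}\subseteq M^n .$$
By (3), $\mathcal S$ is closed under products, and left multiplication by $\mathcal S$ preserves the set of vectors $\Psi(c+Py)$.

Fix a settled word $f$. For any positive integer vector $a$, we can compute in polynomial time a number $u\ge1$ such that every $a_iu$ has the factor $f$. For a single entry, take $\lceil[1f]2^j/a_i\rceil$ with $2^j\ge a_i$. Then concatenate these numbers, separated by enough zeros.

Apply this to $a=P\mathbf 1$ and put $\epsilon=\Phi(au)^\ell$. This is an idempotent in $\mathcal S\cap I^n$. It equals $\Phi(Py_\epsilon)$ for a positive vector $y_\epsilon$.

**Lemma 4.** *Let $S$ be an infinite slice, $\gamma\in\mathbb N^d$ positive, and $x,x'\in\mathbb N^n$. There are $t\in S$, $t_2\in\mathbb N$ and $\mu_0\in\mathcal S\cap I^n$ such that $\Psi(x+P\gamma t)=\mu_0\Psi(x+P\gamma t_2)$, and likewise for $x'$.*

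*Proof.* Choose $u$ as above for $a=P\gamma$. By Theorem 2, some $t\in S$ contains the expansion of $u$ between two runs of zeros of any prescribed length. Cut $t=t_1B^k+t_2$ at a block boundary near the top of the lower run.

If the runs are long enough, every entry of $P\gamma t_1$ contains $f$, and both $x+P\gamma t_2$ and $x'+P\gamma t_2$ are below $B^{k-1}$. Take $\mu_0=\Phi(P\gamma t_1)$ and apply (3). ∎

**Lemma 5.** *For every $\mu\in\mathcal S\cap I^n$ we have $\mathbf q_0\mu\in\mathbf q_0\epsilon\mathcal S$.*

*Proof.* Put $\chi(y)=\sigma(Py)\,\epsilon\mathcal S$. We show that $\chi$ is constant on positive vectors.

Let $b$ be a unit vector. Finite automata reading $y$ in base $B$ recognise each value of the pair $(\sigma(Py),\sigma(P(y+b)))$. If all entries of $y$ are large enough, we can therefore pump a factor below all their leading digits without changing this pair. If that factor has $j$ digits, the pumped vectors are
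$$y+\gamma(1+B^j+\dots+B^{jN}),\qquad N\ge0,$$
for a positive integer vector $\gamma$.

So the numbers $t$ for which $y+\gamma t$ has the same pair as $y$ form an infinite slice. Apply Lemma 4 to $Py$ and $P(y+b)$. By (1), $\mu_0\mu'\mathcal S=\mu_0\mathcal S$ for every $\mu'\in\mathcal S$. Hence
$$\chi(y)=\mathbf q_0\mu_0\mathcal S=\chi(y+b).$$
Thus $\chi$ is constant on vectors with sufficiently large entries. Since $\chi(By)=\chi(y)$, it is constant on all positive vectors.

Both $\mu\epsilon$ and $\epsilon$ have the form $\Phi(Py)$ with $y$ positive. Therefore $\mathbf q_0\mu\epsilon\mathcal S=\mathbf q_0\epsilon\mathcal S$, and the left side contains $\mathbf q_0\mu$ by (1). ∎

Now let $k_0$ be such that all entries of $c$ and all row sums of $P$ are below $B^{k_0}$. Positions refer to base $B$. Given $y$, put $x=c+Py$ and $\tilde x=Py$.

Let $j_i$ be the least position from which $x_i$ and $\tilde x_i$ have the same digits. Equivalently, it is the least $j$ with $(\tilde x_i\bmod B^j)+c_i<B^j$. The *height* $h_i$ is the least $h\ge j_i$ such that the digits in $[j_i,h)$ form a settled word. It is $\infty$ if there is no such $h$.

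For finite $h_i$, the *signature* of row $i$ is the triple $(s_i,v_i,\tilde v_i)$. Here $s_i\in I$ is the image of this settled word, and $v_i,\tilde v_i$ are the images of the last $j_i$ digits of $x_i,\tilde x_i$. Height and signature depend only on $y\bmod B^{h_i}$.

A *run* is a sequence of equal blocks whose image is idempotent.

**Lemma 6.** *There are $\Lambda$ and $W$, polynomial in the size of $P$ and independent of $c$ and $k_0$, with the following property. For every $y$ there are an interval $[k,m)\subseteq[k_0,k_0+W)$ of length $\Lambda+3$ and a vector $\theta\in\mathbb Q^d$ such that:*

1. *Each row has $h_i<k$ or $h_i\ge m$.*
2. *If $h_i\ge m$, the interval lies below $j_i$ or within $[j_i,h_i)$, and both $x_i$ and $\tilde x_i$ have a run on it. For every integer $N\ge-1$, adding $(P\theta)_iB^m(B^N-1)$ changes the length of both runs by $N$.*
3. *The entries of $B^\Lambda\theta$ have odd denominators, and $\|\theta-y/B^m\|_\infty<B^\Lambda$.*

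*Proof.* Apply the characterisation of sparse languages to the automaton with state set $M$. A transient word is a product of boundedly many factors, each of period at most $|M|$. By the choice of $\ell$, a transient block word is then a product of at most $\kappa$ runs and single blocks, for a constant $\kappa$.

On $[k_0,j_i-1)$ a carry propagates, so $\tilde x_i$ has digits $B-1$ and $x_i$ has digits $0$. Every finite part of $[j_i,h_i-1)$ carries a transient word. Hence $[k_0,h_i)$ splits into at most $\kappa+3$ intervals, each a single position or a run of both numbers.

Mark the lowest positions of these intervals, and mark $h_i$. Let $\delta\ge1$ bound the absolute values of the subdeterminants of $P$. Choose $\Lambda$ least with $2^\Lambda>B(1+d\delta)^2$, and put
$$W=(n(\kappa+4)+1)(\Lambda+3).$$
Some interval $[k,m)$ of the required form contains no mark. This proves (1) and the first sentence of (2).

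Let $U=\{i:h_i\ge m\}$. For $i\in U$, let $b_i$ be the digit in the run of $\tilde x_i$. Then
$$\tilde x_i=\alpha_iB^m+\beta_i,\qquad \alpha_i=\lfloor\tilde x_i/B^m\rfloor+\frac{b_i}{B-1},\qquad|\beta_i|\le B^k.$$
The corresponding coefficient for $x_i$ differs from $\alpha_i$ by a multiple of $1/(B-1)$ of size at most $3B^{k-m}$. So it equals $\alpha_i$. Replacing $B^m$ by $B^{m+N}$ changes the length of the run by $N$. It remains to find $\theta$ satisfying (3) with $(P\theta)_i=\alpha_i$ for $i\in U$.

Choose a nonsingular submatrix $P'$ of maximal size within the rows $U$. For columns outside $P'$, put $\theta_j=\lfloor y_j/B^m\rfloor$. Solve the equations of the rows of $P'$ for the other entries.

By Cramer's rule, $D\theta$ is integral for $D=(B-1)|\det P'|<2^\Lambda$, and $\|\theta-y/B^m\|_\infty\le d\delta(1+d\delta)$. This gives (3).

Every other row $i\in U$ is a combination of the chosen rows, with coefficients of size at most $\delta$. Consequently,
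$$|(P\theta)_i-\alpha_i|\le(1+d\delta)B^{k-m}<1/D.$$
The difference is a multiple of $1/D$, so it is zero. ∎

The next lemma shows that the states of a large solution can also be reached after first applying $\epsilon$.

**Lemma 7.** *If all entries of $y$ are at least $B^{k_0+W+\Lambda}$, then $\sigma(c+Py)=\mathbf q_0\,\epsilon\,\Psi(c+PY)$ for some $Y\in\mathbb N^d$.*

*Proof.* Take $k,m,\theta$ from Lemma 6, and let $U=\{i:h_i\ge m\}$. The vector $\theta$ is positive. Choose $N\ge1$ so that
$$\gamma=\theta B^m(B^N-1)$$
is an integer vector divisible by $B^k$.

Let $S$ be the slice of all $t$ such that adding $P\gamma t$ preserves $\sigma(x_i)$ and $\sigma(\tilde x_i)$ for every $i\in U$. It contains all sums $1+B^N+\dots+B^{Nj}$, since these only lengthen runs. Apply Lemma 4 to $x$ and $\tilde x$, and put
$$\nu=\Psi(x+P\gamma t),\qquad \mu=\Phi(\tilde x+P\gamma t),\qquad \rho=\Phi(\tilde x)\mu^{\ell-1}.$$
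Both $\mu$ and $\nu$ begin with $\mu_0$. Hence $\mu^\ell\nu=\nu$ by (1), and $\rho\in\mathcal S\cap I^n$. We claim that $\mathbf q_0\rho\nu=\sigma(x)$.

For $i\in U$, the definition of $S$ gives $q_0\Phi(\tilde x_i)=q_0\mu_i$. Therefore
$$q_0\rho_i\nu_i=q_0\mu_i^\ell\nu_i=q_0\nu_i=\sigma(x_i).$$

For $i\notin U$, the signature is unchanged, because $h_i<k$ and $B^k\mid\gamma$. So there are $a,a'\in M$ with
$$\Psi(x_i)=as_iv_i,\quad \Phi(\tilde x_i)=as_i\tilde v_i\zeta,\quad \nu_i=a's_iv_i,\quad \mu_i=a's_i\tilde v_i\zeta .$$
Take $g$ with $as_i=ga's_i$, as in (2). Then $\rho_i\nu_i=g\mu_i^\ell\nu_i=g\nu_i=\Psi(x_i)$. This proves the claim.

By Lemma 5, $\mathbf q_0\rho=\mathbf q_0\epsilon\rho'$ for some $\rho'\in\mathcal S$. Finally, $\rho'\nu$ has the form $\Psi(c+PY)$. ∎

Put $R=k_0+W$.

**Lemma 8.** *For all $c<B^{k_0}$ and $y\in\mathbb N^d$ there are $y'<B^R$ and $g\in\epsilon M^n\epsilon$ with*
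$$\epsilon\Psi(c+Py)=g\Psi(c+Py'),\qquad \epsilon\Psi(Py)=g\Psi(Py').$$

*Proof.* Replace $y$ by $y+B^jy_\epsilon$ with $j$ large. This multiplies both values of $\Psi$ by $\epsilon$ on the left, and it makes all heights finite. Among the vectors with the same signatures, choose $y'$ with the least sum of heights, and apply Lemma 6 to it.

Suppose that some $h_i\ge m$. The vector $y'+\theta B^m(B^{-1}-1)$ has odd denominators and is congruent to $y'$ modulo $B^k$. Replace it by a vector in $\mathbb N^d$ congruent to it modulo $B^{\max h_i}$.

Rows with $h_i<k$ keep their height and signature. Every other row loses one digit from a run of length at least three, so it keeps its signature and its height drops. This contradicts minimality.

Thus all heights are below $R$, and we may reduce $y'$ modulo $B^R$. Since the signatures agree, (2) gives in each row a single left multiplier that takes $\epsilon\Psi(c+Py')$ and $\epsilon\Psi(Py')$ to the required values. Multiply it by $\epsilon$ on both sides. ∎

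Let $H$ be the subgroup of $\epsilon M^n\epsilon$ generated by the elements $\epsilon\Phi(Pz)\epsilon$ with $z<B^{R+1}$. It is finite, so $H\subseteq\mathcal S$. The following induction is in the manner of Schreier's lemma.

**Lemma 9.** *For all $c<B^{k_0}$ and $y\in\mathbb N^d$ there are $g\in H$ and $y'<B^R$ with $\epsilon\Psi(c+Py)=g\Psi(c+Py')$.*

*Proof.* We use induction on the number of digits of $y$. The case $y=0$ is immediate.

Write $y=By_1+y_0$ with $y_0<B$. Then $c+Py=B(c_1+Py_1)+b$, where $c_1<B^{k_0}$ and $b<B$ depend only on $c$ and $y_0$. Apply the induction hypothesis to $(c_1,y_1)$ and append the digits $b$. This gives
$$\epsilon\Psi(c+Py)=g_1\epsilon\Psi(c+Py'')$$
with $g_1\in H$ and $y''<B^{R+1}$.

Apply Lemma 8 to $y''$, obtaining $g$ and $y'$. Its second equation yields $\epsilon\Phi(Py'')\epsilon=g\cdot\epsilon\Phi(Py')\epsilon$, so $g\in H$. Its first equation completes the induction, with multiplier $g_1g$. ∎

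*Proof of Theorem 3.* Let $y$ be a solution. Choose $s$ of polynomial size so that each entry of $c$ plus the corresponding row sum of $P$ is below $B^s$. Put $E=s+W+\Lambda$.

By the pigeonhole principle, for some $k_1\in\{0,E,\dots,dE\}$ no entry of $y$ lies in $[B^{k_1},B^{k_1+E})$. Guess $k_1$ and the entries below $B^{k_1}$, and absorb them into $c$. Check and delete the rows that become zero. The numbers $W$ and $\Lambda$ remain valid for the resulting submatrix. With $k_0=k_1+s$, the remaining entries satisfy the hypothesis of Lemma 7.

Compute $\epsilon$ for this submatrix. By Lemmas 7 and 9,
$$\mathbf q=\mathbf q_0\,g\,\Psi(c+Py')\tag{6}$$
for some $g\in H$ and $y'<B^R$. Since $|H|\le|M|^n$, at most $n\log_2|M|$ of the defining generators suffice to generate $H$.

Guess $g$, $y'$ and the vectors $z$ giving these generators. Check (6), check $g=\epsilon g\epsilon$, and check that $g$ belongs to the generated group. The group $\epsilon M^n\epsilon$ acts faithfully on the disjoint union of the sets $Q\epsilon_i$. The last check is therefore permutation group membership, which is in polynomial time [7].

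If the checks succeed, then $g\in\mathcal S$, and (6) yields a solution. ∎

### A.4 Languages that define the powers of two

Fix an idempotent $e=\zeta e\zeta\in I$ and put $\pi(x)=e\Psi(x)e$.

**Lemma 10.** *If $\mathcal L$ is thin and $\pi$ is periodic on the positive integers, then $\mathrm{SAT}(\mathcal L)\in\mathsf{NP}$.*

*Proof.* Existential Büchi arithmetic is in NP [8], and it defines $[L]$ for every sparse regular language $L$ [9]. It suffices to define each set $\Psi^{-1}(m)$ in this logic. For $m\notin I$ the set is sparse.

Suppose that $\Psi(x)\in I$. Then a block word of value $x$ has a shortest settled block prefix $w_1$ and a shortest settled block suffix $w_2$. Put $p=\zeta\eta(w_1)$ and $s=\eta(w_2)$. For any settled prefix and suffix, (1) gives
$$\Psi(x)=(pe)^\ell\,\pi(x)\,(es)^\ell .$$
The value $\pi(x)$ is given by a congruence, apart from $x=0$. The shortest settled prefixes, or suffixes, with a given image form a sparse regular language $L$.

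To express that $x$ has such a prefix or suffix, write $x=x'+x''$ with $x''<t$, where $t$ is a power of $B$ dividing $x'$. For a suffix, require $t+x''\in[1L]$. For a prefix, require $2x'+t\in[L1(0^\ell)^*]$. All these conditions are existential in Büchi arithmetic. ∎

Fix a nonempty block word $f$ with image $e$. For block words $u,w$ we have $\pi([ufw])=\pi([u])\pi([w])$. Put $\Delta(x,x')=\pi(x)\pi(x')^{-1}$.

Consider block words $u_1,u_2$ of positive value, a nonempty block word $z$ with idempotent image, and affine maps $F_1,F_2$ of one of two kinds:

- each $F_j$ appends a fixed block word;
- $F_1(Y)=Y$, $F_2(Y)=Y-1$, and $z\in(0^\ell)^+$.

Define
$$\Gamma(Y_1,Y_2)=\Delta(F_1Y_1,F_1Y_2)\,\Delta(F_2Y_1,F_2Y_2)^{-1}.$$
The element $g=\Gamma([u_1z^k],[u_2z^k])$ does not depend on $k\ge1$. Call these data a *switch* if $g\ne e$.

**Lemma 11.** *If there is no switch, then $\pi$ is periodic on the positive integers.*

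*Proof.* A word $w$ of $|M|$ blocks has two block prefixes with the same image. So $w=w'yw''$ with $y$ nonempty, and $w$ has the same image as $w'y^\ell w''$. Since there is no switch of the first kind, $\Delta([u_1wv],[u_2wv])$ does not depend on the block word $v$.

Since there is no switch of the second kind, $\Delta(x,x')=\Delta(Bx-1,Bx'-1)$ for all $x,x'\ge1$.

Put $N=B^{|M|}$ and let $0\le j<N$. Append the digit $B-1$ to $xN+j$ and $x'N+j$, and use both observations. This gives
$$\Delta(xN+j,\ x'N+j)=\Delta(xN+j+1,\ x'N+j+1).$$
Running through all $j$ and using $\pi(Bx)=\pi(x)$, we obtain $\Delta(x,x')=\Delta(x+1,x'+1)$. Hence $\pi(x)^{-1}\pi(x+1)$ is constant for $x\ge1$, and $\pi$ is periodic. ∎

*Proof of Theorem 4.* The first statement follows from Lemma 10. For the second, Lemma 11 gives a switch with value $g\ne e$. Let $p$ be a prime dividing the order of $g$.

The value $\pi(x)$ is expressible. Indeed, for a power $t$ of $B$ with $t\ge B(x+1)$, we have $\sigma(jt+x)=\sigma(j)\Psi(x)$, and finitely many $j$ determine $\Psi(x)$.

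*A test for zero.* Replace $z$ by a large power and put $C_0=2^{|z|}$. There is $\mu<C_0$ such that, for each $E\in\{\pm1,\pm2,\pm3\}$, the $|z|$-bit word of value $([z]+E\mu)\bmod C_0$ contains $f1^\ell$ at a block boundary. This holds because the proportion of words without this factor tends to zero, and each of the six maps of $\mu$ is at most two-to-one.

For $\mathbf E=(E_0,\dots,E_{r-1})\in\{-3,\dots,3\}^r$, put
$$Y_i=[u_iz^{r+1}]+\mu\sum_{k<r}E_kC_0^k\qquad(i=1,2).$$
These numbers are positive and congruent modulo $C_0^{r+1}$. If $\mathbf E=0$, then $\Gamma(Y_1,Y_2)=g$.

Otherwise, the least $k$ with $E_k\ne0$ yields block expansions $Y_i=[\alpha_ifw]$ with a common word $w$ of positive value. Then $F_jY_i=[\alpha_ifw_j]$ for words $w_j$ independent of $i$. Both values of $\Delta$ equal $\pi([\alpha_1])\pi([\alpha_2])^{-1}$, so $\Gamma(Y_1,Y_2)=e$.

Write $F_jY_i$ as a block word $X_{ij}$, using a common length $O(r)$ independent of $\mathbf E$. Put
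$$\omega(\mathbf E)=X_{11}f\,(X_{21}f)^{\ell-1}X_{22}f\,(X_{12}f)^{\ell-1}.$$
Its value is an affine function of $\mathbf E$, with integer coefficients of polynomial length. Its image under $\pi$ is $g$ if $\mathbf E=0$, and $e$ otherwise.

*Counting.* Take a circuit of NAND gates. A gate with inputs $a,b$ has output $c$ exactly when $a+b+2c-c'-2=0$ for a bit $c'$, which is then unique. Add the equation that the output of the circuit is $1$. We obtain linear expressions in bits $t_1,\dots,t_m$, with values in $\{-3,\dots,3\}$. Their number of common zeros is the number $\#$ of satisfying assignments.

Following Stockmeyer and Meyer [14], we enumerate assignments by residues. Take the first $m$ primes $p_1,\dots,p_m$ greater than $\ell$, with product $\Pi$. For $j\in\mathbb N$, set $t_i=1$ exactly when $j\equiv1\pmod{p_i}$.

Let $\mathbf E(j)$ list the values of the linear expressions, followed by the indicators of $j\bmod p_i\ge2$. Exactly $\#$ indices $j<\Pi$ have $\mathbf E(j)=0$. Moreover,
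$$[\omega(\mathbf E(j))]=\sum_i\tau_i(j\bmod p_i)$$
for integer tables $\tau_i$ computable in polynomial time.

Put $C=2^{|\omega|}$. Require that $t$ is a power of two and that
$$(C^{p_i}-1)y_i=t-1\quad(1\le i\le m),\qquad t\equiv C^{\Pi\bmod\ell}\pmod{C^\ell-1}.$$
These constraints say exactly that $t=C^{\Pi N}$ with $N\equiv1\pmod\ell$. The linear term
$$x=\sum_i y_i\sum_{a<p_i}\tau_i(a)C^a$$
is then the value of $\omega(\mathbf E(\Pi N-1))\cdots\omega(\mathbf E(0))$. Hence $\pi(x)=g^{\#N}=g^{\#}$.

Finally, require $\pi(x)\in\{g^a:p\nmid a\}$. The resulting formula has polynomial size, and it is satisfiable exactly when $p\nmid\#$. ∎

### A.5 The examples

*Proof of Corollary 2.* If $0^k$ is settled, then $\zeta\in I$, and $\zeta M\zeta$ is a group with identity $\zeta$. Suppose that a formula defines the powers of two in its first variable. Its solutions form a finite union of sets
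$$\{c+Py:\ \sigma(c+Py)=\mathbf q\}.$$
One of these is nonempty and has a nonzero first row in $P$.

Write $\ell$ well-separated copies of $P\mathbf 1$ above a solution in this set. By (3), this multiplies $\Psi$ on the left by $\Phi(P\mathbf 1)^\ell=(\zeta,\dots,\zeta)$, so we get another solution. Its first entry has at least two ones, a contradiction. The dichotomy now follows from Theorems 1 and 3.

In a permutation automaton every word is settled, and this covers Thue–Morse. In the Rudin–Shapiro automaton every nonempty word is settled.

For $0^*10^*$, alone or together with Thue–Morse, the transient words are those with at most one $1$. In the first case the group is trivial. In the second it has order two, and $\pi$ is the Thue–Morse sequence, which is not periodic. Theorem 4 gives both entries.

Finally, let $L=(0\cup1)^*111(01\cup001)^*$. We have $u000w\in L$ exactly when $w\in L$, so $000$ has rank one. Every $w\in(01\cup001)^*$ satisfies $w\notin L$ and $111w\in L$, so it is transient. Hence $\{L\}$ is not thin. ∎
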